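\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof and a Sharp Correction of the Markov Chain Criterion for Over-smoothing in Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over-smoothing limits the depth of graph neural networks (GNNs). Zhao, Wang, Han and Guo study it through time-inhomogeneous Markov chains. Their main theorem asserts that if the law of a finite chain converges, and each transition matrix is irreducible, aperiodic and has Dobrushin coefficient below one, then the stationary distributions of these matrices converge to the same limit. We show with a two-state example that this statement is false as printed. The original argument needs the coefficients to stay bounded away from one. We prove this corrected theorem in a few lines, using a convergent subsequence and one inequality, with no contraction estimate and no theory of Markov chains. The proof needs only that no limit point of the transition matrices has two disjoint closed sets. Further, we show that this is exactly the condition under which the conclusion holds for all chains drawn from a given family of matrices. Finally, we apply the result to graph attention with bounded scores on any connected graph.
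\end{abstract}

\section{Introduction}

A graph neural network repeatedly mixes the features of neighboring nodes. After many layers the nodes can become hard to tell apart, an effect known as \emph{over-smoothing} \cite{li}. Zhao, Wang, Han and Guo \cite{zhao} model the layers as steps of a Markov chain on the nodes and read over-smoothing as convergence of its law. When all layers use the same operator, their conclusion is the textbook convergence theorem for finite chains. For layer-dependent operators, as in the graph attention network (GAT) \cite{gat}, their theory and experiments rest on their Theorem 14, which we take as the main theorem of that paper.

That theorem concerns transition matrices $P^{(n)}$ on a finite set, their stationary distributions $\pi^{(n)}$, and the laws $\mu_n=\mu_{n-1}P^{(n)}$. It asserts the implication
$$ \mu_n\to\pi \quad\Longrightarrow\quad \pi^{(n)}\to\pi \eqno{(1)} $$
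whenever every $P^{(n)}$ is irreducible and aperiodic and has Dobrushin coefficient $C(P^{(n)})<1$.

First, we show that these hypotheses do not imply (1). We therefore do not prove the theorem as printed, and no such proof exists. What the argument in \cite{zhao} supports is (1) under the hypothesis $\sup_n C(P^{(n)})<1$.

Next, we give a simpler proof of a stronger form of this corrected statement. We pass to a limit point $(P,\nu)$ of the pairs $(P^{(n)},\pi^{(n)})$ and observe that $P$ cannot leave either of the sets $\{\nu>\pi\}$ and $\{\nu<\pi\}$. This observation is the whole proof. Its ingredients are classical, and Section \ref{sec:mc} credits them.

Finally, we show that the proof loses nothing. Every valid repair of the printed theorem that bounds the coefficients, or that restricts the set of allowed matrices, is a special case of our statement.

\medskip\noindent
\textbf{Contribution.} The results are the following.
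\begin{itemize}
\item We give a counterexample to \cite[Theorem 14]{zhao} as printed (Section \ref{sec:false}).
\item We give a short, self-contained proof of the corrected theorem that uses no irreducibility, aperiodicity or contraction (Section \ref{sec:main}).
\item We determine the coefficient bounds and the families of matrices for which (1) holds (Section \ref{sec:sharp}).
\item We deduce a criterion for GAT on all connected graphs, including those on which the Dobrushin coefficient equals one (Section \ref{sec:gat}).
\end{itemize}

\noindent
\textbf{Notation.} The state space $E$ is finite, with $|E|\ge2$. Distributions are row vectors, and $\mathbf 1$ is the all-ones column. For a transition matrix $P=(p(i,j))$ and $S\subseteq E$, put $P(i,S):=\sum_{j\in S}p(i,j)$. The symbol $\|\cdot\|$ stands for the $L^1$ norm of a vector and for the largest $L^1$ norm of a row of a matrix. This matrix norm is submultiplicative and equals $1$ on transition matrices. A \emph{chain} consists of transition matrices $P^{(n)}$, $n\ge1$, and an initial distribution $\mu_0$. We always write $\mu_n:=\mu_{n-1}P^{(n)}$, and $\pi^{(n)}$ is any distribution with $\pi^{(n)}=\pi^{(n)}P^{(n)}$. A \emph{limit point} of a sequence is the limit of a subsequence.

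\section{Preliminaries}
This section fixes the model and reviews the earlier arguments.

\subsection{Graph Neural Networks and Over-smoothing}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $N\ge 2$ nodes, possibly with self-loops, and let $\mathcal N(u)$ be the set of neighbors of $u$. Layer $l$ of a GAT computes a score $\phi^{(l)}_{u,v}$ from the features $h_u^{(l-1)}$ and $h_v^{(l-1)}$. It then forms the transition matrix $P^{(l)}_{\text{att}}$ with entries
$$ p^{(l)}_{\text{att}}(u,v)=\frac{\exp\phi^{(l)}_{u,v}}{\sum_{k\in\mathcal N(u)}\exp\phi^{(l)}_{u,k}},\qquad v\in\mathcal N(u), $$
and zeros elsewhere. The features are updated by $H^{(l)}=\sigma(P^{(l)}_{\text{att}}H^{(l-1)}W^{(l)})$. In the terminology of \cite{zhao}, the network avoids over-smoothing \emph{in the Markovian sense} when the chain with matrices $P^{(l)}_{\text{att}}$ has no limiting distribution.

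This notion should be distinguished from the merging of the rows of $H^{(l)}$. Wu et al.\ \cite{wu} show that, under general assumptions, attention does not prevent the rows from merging.

\subsection{Results in Markov Chains}\label{sec:mc}
\begin{definition}
The Dobrushin coefficient of a transition matrix $P$ is
$$ C(P):=\tfrac12\max_{i,j\in E}\|P(i,\cdot)-P(j,\cdot)\|. $$
A nonempty set $S\subseteq E$ is \emph{closed} if $P(i,S)=1$ for all $i\in S$. The matrix $P$ is \emph{decomposable} if it has two disjoint closed sets.
\end{definition}
The function $C$ is continuous. A decomposable matrix has two rows with disjoint supports, so its coefficient is $1$.

Madsen and Isaacson \cite{madsen} relate convergence of a chain to convergence of the $\pi^{(n)}$. For the direction (1) we know of two earlier methods.

\medskip\noindent
\textbf{Contraction method.} The proof in \cite{zhao} quotes Dobrushin's inequality $\|\mu P-\nu P\|\le C(P)\|\mu-\nu\|$ \cite{dobrushin} and derives
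$$ \big(1-C(P^{(n)})\big)\,\|\pi^{(n)}-\mu_{n-1}\|\le\|\mu_n-\mu_{n-1}\|. \eqno{(2)} $$
It then argues by contradiction with Cauchy's criterion and finishes with a triangle inequality. Estimate (2) is a close relative of Seneta's perturbation bound \cite{seneta88}.

\medskip\noindent
\textbf{Compactness method.} The closest work to ours is Seneta's treatment of strong ergodicity \cite{seneta73}, \cite[Chapter 4]{senetabook}. As we recall it, one passes to limit points of the matrices, under hypotheses that preserve their class structure in the limit, such as a uniform lower bound on the positive entries. One then invokes the uniqueness theorem for stationary distributions. We take the passage to limit points from this method. Examining the positive part of an invariant vector is also a standard device, familiar from proofs of uniqueness. We claim neither idea as new.

\medskip
The only result we quote in a proof is the following classical fact \cite[Chapters 1 and 4]{senetabook}. It is needed for the sharpness statement, Theorem \ref{thm:sharp}(b), and plays no part in the main theorem.
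\begin{lemma}\label{lem:power}
For every transition matrix $P$ on a finite set there is an integer $d\ge1$ such that $P^{dk}$ converges as $k\to\infty$.
\end{lemma}

\section{Markov analysis of the limiting distribution}
In \ref{sec:false} we refute the printed statement, and in \ref{sec:main} we state its replacement. We show in \ref{sec:sharp} that the replacement is sharp and return to GAT in \ref{sec:gat}. Complete proofs are in the Appendix.

\subsection{Failure of the printed statement}\label{sec:false}
For $0\le c<1$ and a strictly positive distribution $\rho$, put
$$ K(c,\rho):=cI+(1-c)\mathbf 1\rho,\qquad\text{so that}\qquad \mu K(c,\rho)=c\mu+(1-c)\rho \eqno{(3)} $$
for every distribution $\mu$. This matrix has positive entries, so it is irreducible and aperiodic. By (3), its only stationary distribution is $\rho$. Its rows differ only through the term $cI$, so its Dobrushin coefficient is $c$. Hence any sequence of such matrices meets all the hypotheses of \cite[Theorem 14]{zhao}.

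\begin{proposition}\label{prop:false}
Let $E=\{1,2\}$. Let $\pi^{(n)}=(\frac13,\frac23)$ for odd $n$ and $\pi^{(n)}=(\frac23,\frac13)$ for even $n$, and let $P^{(n)}=K(\frac n{n+1},\pi^{(n)})$. Then $\mu_n\to(\frac12,\frac12)$ for every initial distribution, while $\pi^{(n)}$ does not converge.
\end{proposition}

The matrices tend to the identity, as in the freezing chains of \cite{bouguet}, and the law averages out the oscillation of $\pi^{(n)}$. The example also locates the gap in \cite{zhao}. There, a lower bound $\|\mu_n-\mu_{n-1}\|>(1-C(P^{(n)}))\delta$ is said to contradict Cauchy's criterion, but this bound may tend to zero.

\subsection{Necessary condition for a limiting distribution}\label{sec:main}
The following theorem is our main statement. The transition matrices in it are arbitrary.

\begin{theorem}\label{thm:main}
Suppose that a chain on $E$ satisfies $\mu_n\to\pi$.
\begin{itemize}
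\item[(a)] We have $\big(1-C(P^{(n)})\big)\,\|\pi^{(n)}-\pi\|\to0$. In particular, if $\sup_nC(P^{(n)})<1$, then $\pi^{(n)}\to\pi$.
\item[(b)] If no limit point of $(P^{(n)})$ is decomposable, then $\pi^{(n)}\to\pi$.
\end{itemize}
\end{theorem}

Part (a) is the corrected form of \cite[Theorem 14]{zhao}: the printed conclusion lacks the factor $1-C(P^{(n)})$. The intuition is as follows. At a limit point $(P,\nu)$, the signed mass $\nu-\pi$ is unchanged by a step of $P$. Positive mass that left the set $\{\nu>\pi\}$ could not be replaced, because there is no positive mass anywhere else. So none leaves, and the same is true of the negative mass.

Compared with the contraction method, this proof does without Dobrushin's inequality, estimate (2), and the comparison of $\pi^{(n)}$ with the moving distribution $\mu_{n-1}$. No contraction property is proved or used. The coefficient enters only through its continuity and its value on matrices with two disjointly supported rows. Compared with the compactness method, the proof does without the classification of states, the uniqueness theorem, and the control of zero patterns in the limit. The one thing given up is the numerical bound (2), which is not part of the theorem.

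\subsection{Sharpness of the hypotheses}\label{sec:sharp}
One might hope to save more of the printed statement by letting the coefficients approach $1$ very slowly, or by allowing a larger family of matrices. The next theorem rules out both.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{itemize}
\item[(a)] Let $c_n\in[0,1)$ for $n\ge1$. Implication (1) holds for every chain with $C(P^{(n)})\le c_n$ for all $n$ if and only if $\sup_nc_n<1$. When $\sup_n c_n=1$, it fails for a chain of positive matrices with $C(P^{(n)})=c_n$.
\item[(b)] Let $\mathcal P$ be a set of transition matrices on $E$, each with a unique stationary distribution. Implication (1) holds for every chain with matrices in $\mathcal P$ if and only if the closure of $\mathcal P$ contains no decomposable matrix.
\end{itemize}
\end{theorem}

Thus, whenever (1) follows from a hypothesis of either kind, Theorem \ref{thm:main} already proves it.

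\subsection{Sufficient condition to avoid over-smoothing}\label{sec:gat}
The application to GAT in \cite{zhao} uses the claim that $C(P^{(l)}_{\text{att}})<1$ on a connected non-bipartite graph. In fact $C(P^{(l)}_{\text{att}})=1$ as soon as two nodes have no common neighbor, which happens in every graph of diameter at least three. Theorem \ref{thm:main}(b) covers these graphs directly. The resulting criterion is of the same type as Seneta's.

\begin{corollary}\label{cor:gat}
Let $\mathcal G$ be connected, and suppose $|\phi^{(l)}_{u,v}|\le M$ for all layers and edges. If the stationary distributions of the matrices $P^{(l)}_{\text{att}}$ do not converge, then the laws $\mu_l$ converge for no initial distribution. The network then avoids over-smoothing in the Markovian sense.
\end{corollary}

Corollary 15 of \cite{zhao} uses instead the condition $\|h_u^{(l)}-h_u^{(l-1)}\|>\delta$ on the features. For GAT layers with weights, that condition is not sufficient. Take scalar features $h_u^{(0)}=1$ at all nodes, $\sigma=\mathrm{ReLU}$, and weights $W^{(l)}=2,\frac12,2,\frac12,\ldots$. Every feature changes by $1$ at every layer, yet all nodes always carry the same feature. Each $P^{(l)}_{\text{att}}$ is then the simple random walk, whose law converges on a connected non-bipartite graph.

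\section{Conclusion and Discussion}
The main theorem of \cite{zhao} is false as printed and true when its bound on the Dobrushin coefficients is uniform. The corrected theorem does not depend on contraction. The only obstruction to it is a decomposable limit point of the transition matrices, and one inequality exhibits that obstruction. Conversely, any family of matrices that accumulates at a decomposable matrix contains a counterexample. These statements concern the law of the chain, and they do not assert that the node features of a deep network remain distinct.

\section*{Appendix}
\subsection*{Proofs}

\noindent\textbf{Proof of Proposition \ref{prop:false}.}
By (3), $(n+1)\mu_n=n\mu_{n-1}+\pi^{(n)}$. Hence
$$ \mu_n=\frac{\mu_0+\pi^{(1)}+\cdots+\pi^{(n)}}{n+1}\to\Big(\frac12,\frac12\Big), $$
while $\pi^{(n)}$ alternates between two distinct values. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:main}.}
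The pairs $(P^{(n)},\pi^{(n)})$ lie in a compact set and $C$ is continuous. So both parts follow once we show that, at every limit point $(P,\nu)$ with $\nu\ne\pi$, the matrix $P$ is decomposable, and hence has $C(P)=1$.

Taking limits in $\mu_n=\mu_{n-1}P^{(n)}$ and $\pi^{(n)}=\pi^{(n)}P^{(n)}$ along the subsequence shows that $x:=\nu-\pi$ satisfies $x=xP$. Since $x\neq0$ has sum zero, the set $S:=\{i:x(i)>0\}$ is nonempty. Summing $x=xP$ over $S$ and dropping the terms with $x(i)\le0$ gives
$$ \sum_{i\in S}x(i)=\sum_{i\in E}x(i)P(i,S)\le\sum_{i\in S}x(i)P(i,S). $$
As $P(i,S)\le1$, this forces $P(i,S)=1$ for every $i\in S$, so $S$ is closed. The same argument for $-x$ gives the closed set $\{i:x(i)<0\}$, which is disjoint from $S$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:sharp}.}
Both ``if'' statements follow from Theorem \ref{thm:main}. It remains to construct the counterexamples.

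(a) Suppose $\sup_nc_n=1$. Since each $c_n<1$, a subsequence tends to $1$. Choose an infinite set $J$ of indices, with infinite complement, such that $\sum_{n\in J}(1-c_n)<\infty$. Fix distinct strictly positive distributions $\alpha$ and $\beta$. Let $\pi^{(n)}=\beta$ for $n\in J$ and $\pi^{(n)}=\alpha$ otherwise, and take $P^{(n)}=K(c_n,\pi^{(n)})$ and $\mu_0=\alpha$. By (3), $\mu_n=\alpha+t_n(\beta-\alpha)$, where
$$ t_0=0,\qquad t_n=c_nt_{n-1}+s_n,\qquad s_n:=\begin{cases}1-c_n,&n\in J,\\ 0,&n\notin J.\end{cases} $$
Since $t_n\ge0$ and $\sum_n s_n<\infty$, the sequence $t_n-\sum_{k\le n}s_k$ is nonincreasing and bounded below. So $t_n$ and $\mu_n$ converge, while $\pi^{(n)}$ does not.

(b) Suppose that matrices $P^{(n)}\in\mathcal P$ converge to a decomposable matrix $P$. Passing to a subsequence, assume $\pi^{(n)}\to\nu$. We shall thin the sequence further and choose $\mu_0$ so that $\mu_n$ has a limit other than $\nu$.

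\emph{Choice of the limit.} By Lemma \ref{lem:power}, $P^{dk}$ tends to a transition matrix $\Pi$ for some $d\geq 1$. It satisfies $\Pi^2=\Pi=\Pi P^d$. Let $R$ be the set of indices of the nonzero columns of $\Pi$. For any distribution $\lambda$, the distribution
$$ \bar\lambda:=\tfrac1d\,\lambda\Pi\,(I+P+\cdots+P^{d-1}) $$
is stationary for $P$. If $\lambda$ is supported on a closed set, then so is $\bar\lambda$. Hence $P$ has two distinct stationary distributions. If $\lambda$ is uniform, then $\bar\lambda\ge\lambda\Pi/d$ is positive on $R$. Averaging this last distribution with each of the previous two gives two distinct stationary distributions that are positive on $R$. Let $\pi$ be one of them with $\pi\ne\nu$. Note that $\pi\Pi=\pi$, and fix $\epsilon\in(0,1)$ with $\epsilon/(1-\epsilon)\le\min_{j\in R}\pi(j)$.

\emph{Choice of the matrices.} Thin the sequence so that the tails $\epsilon_m:=\sum_{n>m}\|P^{(n)}-P\|$ satisfy $\epsilon_0\le\epsilon$. Put $T_0:=I$ and $T_n:=P^{(1)}\cdots P^{(n)}$. For $n\ge m$,
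$$ \|T_n-T_mP^{n-m}\|=\Big\|\sum_{k=m+1}^nT_{k-1}(P^{(k)}-P)P^{n-k}\Big\|\le\epsilon_m. $$
Thus every limit point $T$ of $(T_{dk})_{k\ge0}$ satisfies
$$ \|T-T_{dm}\Pi\|\le\epsilon_{dm}\qquad\text{for all }m\ge0. \eqno{(4)} $$
Since $\epsilon_{dm}\to0$, there is only one limit point, so $T_{dk}\to T$. Taking $m=0$ in (4) gives $\|T-\Pi\|\le\epsilon$, and letting $m\to\infty$ gives $T=T\Pi$.

\emph{Choice of the initial distribution.} The matrix $\Delta:=\Pi-T$ satisfies $\|\Delta\|\le\epsilon$, $\Delta\mathbf 1=0$ and $\Delta\Pi=\Delta$. So the vector $\mu_0:=\sum_{j\ge0}\pi\Delta^j$ is well defined, and
$$ \mu_0\mathbf 1=1,\qquad \mu_0\Pi=\mu_0,\qquad \|\mu_0-\pi\|\le\frac{\epsilon}{1-\epsilon}. $$
The second relation shows that $\mu_0$ vanishes outside $R$, and the third that it is nonnegative on $R$. Hence $\mu_0$ is a distribution. Moreover,
$$ \mu_{dk}=\mu_0T_{dk}\to\mu_0T=\mu_0\Pi-\mu_0\Delta=\mu_0(I-\Delta)=\pi. $$
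Because $P^{(n)}\to P$, we also have $\mu_{dk+r}\to\pi P^r=\pi$ for $0\le r<d$. Thus $\mu_n\to\pi$, while $\pi^{(n)}\to\nu\ne\pi$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Corollary \ref{cor:gat}.}
For $v\in\mathcal N(u)$ we have $p^{(l)}_{\text{att}}(u,v)\ge e^{-2M}/N$, and every limit point $P$ of the attention matrices inherits this bound. A closed set of $P$ therefore contains all neighbors of its elements, and so equals $\mathcal V$ by connectedness. Hence $P$ is not decomposable. By Theorem \ref{thm:main}(b), convergence of $\mu_l$ would force convergence of the stationary distributions. \hfill$\square$

\end{document}
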